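# Two Lower Bounds for Nonlinear Systems of Symmetric Equations: Level-Set Assumptions in Fixed Dimension and Deterministic Certifying Methods in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove two lower bounds on the number of evaluations needed for a nonlinear system with a symmetric Jacobian, in terms of a condition number $\kappa$. The first concerns small systems that are bi-Lipschitz on a known convex set containing a residual level set. In every even dimension $n\ge 6$, halving the residual takes at least of order $\kappa^{1/2-2/n}$ evaluations, even for randomized methods that receive all derivatives. Hence, under these assumptions, no Newton, quasi-Newton or cutting-plane method has a cost polynomial in $n$ and $\log\kappa$. The second concerns large systems and deterministic certifying methods, which must either halve the residual or find two points that violate the lower secant inequality. Their optimal dimension-independent cost is exactly of order $\kappa^2$, whereas order $\kappa$ suffices for affine systems. A memoryless algorithm attains this order. The hard systems for the second bound are only guaranteed to satisfy the secant inequality at the evaluated points.

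**Keywords:** symmetric nonlinear equations; evaluation complexity; lower bound; quasi-Newton method; derivative-free method

**MSC:** 65H10; 90C30; 90C60

## 1. Introduction

This paper is concerned with the cost of solving

$$F(x)=0, \tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is continuously differentiable and has a symmetric, possibly indefinite, Jacobian $J(x)$. Equivalently, $F=\nabla\phi$ for a potential $\phi$. Stationarity conditions, Karush–Kuhn–Tucker (KKT) systems and discretized self-adjoint boundary value problems have this form. Convergence analyses for (1) commonly rest on the secant inequalities

$$m\|a-b\|\le\|F(a)-F(b)\|\le M\|a-b\| \tag{2}$$

on a convex set $V$ containing a level set of $\|F\|$. We write $\kappa=M/m$.

Li and Fukushima [1] observed that symmetry allows the gradient of $\frac12\|F\|^2$ to be approximated by a difference of two residuals. Two families of methods grew from this observation: BFGS methods that store a matrix [1,2], and matrix-free methods of conjugate gradient type [3,4]. Guo and Wan [5] proposed one algorithm of each kind, for small and for large systems respectively, and proved global convergence without a rate.

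Each family is modelled on a success in a simpler setting. Storing a matrix removes nearly all dependence on conditioning for affine systems, which $n+1$ evaluations determine, and for strongly monotone systems, where cutting-plane methods cost a polynomial in $n$ and $\log\kappa$ [6]. Without a matrix, MINRES [7] halves the residual of a symmetric linear system in $O(\kappa)$ steps, against $O(\kappa^2)$ for steepest descent on $\|F\|^2$.

For nonlinear systems, the closest work is that of Su, Zhang and Zhao [8]. Assuming (2) on $\mathbb R^n$, they used paired Moreau envelopes to reach relative accuracy $\varepsilon$ in $O(\kappa^2\log(1/\varepsilon))$ evaluations. They also proved a lower bound exponential in $n$, at fixed $\kappa$, on a ball that is only promised to contain the solution. That bound disappears when the domain contains a large enough level set (see Theorem 1). Lower bounds for stationary points [9,10] and under the Polyak–Łojasiewicz inequality [11] use functions on which (2) is not imposed. The Gauss–Newton lower bounds in [12] require a dimension at least as large as the number of iterations.

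Our motivation is to decide whether the two successes above carry over to (1). Firstly, we show that under the level-set assumptions of [5], every method needs at least of order $\kappa^{1/2-2/n}$ evaluations in each fixed even dimension $n\ge6$ (Theorem 2). This holds although $V$ is known to the method and $J$ is nonsingular on the whole space. Secondly, we show that in high dimension a deterministic method needs of order $\kappa^2$ evaluations to halve the residual or to find a violation of the left inequality in (2) (Theorem 3), and that this order is attained (Theorem 1). Consequently, no deterministic method can be shown to have a better dimension-independent rate by an analysis that uses this inequality only at evaluated points.

Two limitations should be stated. The exponent in Theorem 2 does not match the upper bound $2$. Moreover, Theorem 3 is not a lower bound for the class of systems satisfying (2) on all of $\mathbb R^n$.

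Section 2 presents the algorithm and two hard systems. Section 3 proves convergence of the algorithm, and Section 4 proves the lower bounds. Section 5 concludes.

Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the Euclidean or Hilbert norm and inner product. The initial point is $x_0$, and $F_0=F(x_0)$.

## 2. Development of the Algorithm and the Hard Systems

A *method* knows $m$ and $M$ and evaluates $F$ at points $x^1=x_0,x^2,x^3,\dots$, each chosen from the earlier answers. Its memory and arithmetic are unrestricted, and any point it returns counts as evaluated.

**Definition 1.** A *certificate* is a pair of evaluated points with $\|F(a)-F(b)\|<m\|a-b\|$. A method is *certifying* with tolerance $\varepsilon$ if, for every $F$ with symmetric Jacobian and $\|J\|\le M$ on $\mathbb R^n$, it finds either a certificate or a point with $\|F(x)\|\le\varepsilon\|F_0\|$.

Thus a certifying method either solves the problem or refutes the hypothesis made about it. The same principle was applied to convexity in [13].

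The following algorithm uses the Li–Fukushima difference, with a displacement taken from the previous trial point. It is a single-loop relative of the envelope method in [8].

**Algorithm 1** (Two-point certifying algorithm)

- **Step 0.** Choose $\varepsilon\in(0,1)$. Set $v_0=0$ and $k:=0$.
- **Step 1.** If $\|F(x_k)\|\le\varepsilon\|F_0\|$, return $x_k$.
- **Step 2.** Put $a_k=x_k+v_k$ and $g_k=F(a_k)-F(x_k)$. If $\|g_k\|<m\|v_k\|$, return the certificate $(a_k,x_k)$.
- **Step 3.** Put $x_{k+1}=x_k-g_k/(5M)$ and $v_{k+1}=F(a_k)/(4M)$.
- **Step 4.** Increase $k$ by one and go to Step 1.

**Remark 1.** For affine $F$ and $\varepsilon=1/2$, the task in Definition 1 takes $O(\kappa)$ evaluations. Take an odd $k\ge2\kappa$ and define a polynomial by $p(M\sin\theta)=\sin(k\theta)/(k\sin\theta)$. Then $p(0)=1$, and $|\lambda p(\lambda)|\le M/k$ on $[-M,M]$. With $O(k)$ evaluations one finds $x$ with residual $r=p(J)F_0$. If $\|r\|>\|F_0\|/2$, then $\|Jr\|\le M\|F_0\|/k<m\|r\|$, so $(x+r,x)$ is a certificate.

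### 2.1. A system of fixed dimension

The first system hides a long path, as in [14], and one coordinate serves as a clock, as in [15]. The additional requirements here are that the Jacobian be symmetric and that (2) hold on a convex set. We meet them by composing two shears and passing to a KKT system.

Let $n=2d+4$ with $d\ge1$, let $Q\ge1$ be an integer, and put

$$T=2Q+1,\qquad R=16(2Q)^{1/d},\qquad L=TR.$$

Fix a smooth $\sigma:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[3/4,\infty)$, and let $\chi(\tau)=1-\sigma(\tau-7)$. Fix a smooth diffeomorphism $h:\mathbb R\to(-8,8)$ with $h(s)=s$ for $|s|\le7$.

Let $c_0=0$, and let $c_1,\dots,c_T$ be independent and uniform in $[-R,R]^d$. Join them by the curve

$$c(t)=\sum_{k=0}^{T-1}\sigma(t/R-k)\,(c_{k+1}-c_k).$$

For $u=(t,s,z)\in\mathbb R\times\mathbb R\times\mathbb R^d$, define $G=(G_1,G_2,G_3)$ by

$$G_1=\frac tL-1,\qquad G_2=h(s)+16\bigl(1-\chi(\|z-c(t)\|)\bigr),\qquad G_3=z-\chi(G_2)\,c(t). \tag{3}$$

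With $y=(y_1,y_2,y_3)\in\mathbb R\times\mathbb R\times\mathbb R^d$ and $x=(u,y)$, the first hard system is

$$F(u,y)=\nabla\langle y,G(u)\rangle=\bigl(DG(u)^Ty,\;G(u)\bigr),\qquad x_0=0. \tag{4}$$

Its convex set does not depend on the random points:

$$V=\{(u,y):\ |s|<7,\ |y_2|<7,\ \|y_3\|<7\}. \tag{5}$$

### 2.2. A system of high dimension

The second system is a chain in which each evaluation reveals one new block of variables, as in [9]. To keep the residuals of different points apart, we let the residual in each block encode all the preceding blocks. The encoding is a feature map of the classical kernel $1/\cosh$ of the hyperbolic distance (see [16]).

Let $N\ge2$ and $\mathcal H=(\ell_2)^N$. For $w=(w_1,\dots,w_N)\in\mathcal H$, the symbols $w_{<j}$ and $w_{\ge j}$ denote the projections onto the indicated blocks. Let $\xi(z)=\sum_l\xi_l\langle z,e_l\rangle$, where $(e_l)$ is an orthonormal basis of $\mathcal H$ and the $\xi_l$ are independent standard normal variables. For $z\in\mathcal H$ and $r>0$, put

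$$E(z,r)(\tau)=\sqrt2\,r^2\exp\bigl(-\tau r^2+\mathrm i\sqrt{2\tau}\,\xi(z)\bigr),\qquad \tau>0, \tag{6}$$

and let $E(z,0)=0$. This function is square integrable with respect to Lebesgue measure in $\tau$ times the Gaussian measure. We regard that $L^2$ space as a real separable Hilbert space and identify it with $\ell_2$.

With $\delta=1/(100\sqrt N)$, define

$$r_1=\bigl(1+\|w_1\|^2\bigr)^{1/2},\qquad r_j=\Bigl(\tfrac1{25}\|w_{j-1}\|^2+\|w_j\|^2\Bigr)^{1/2}\quad(2\le j\le N),$$

$$\Phi(w)=\sum_{j=1}^N\bigl\langle E(\delta w_{<j},r_j),\,w_j\bigr\rangle. \tag{7}$$

The second hard system will be the gradient of a smoothed finite-dimensional restriction of $\Phi$.

## 3. Convergence of the Algorithm

Define the level set

$$\Omega=\{x:\ \|F(x)\|\le6\|F_0\|\}.$$

We use the following conditions.

**Assumption 1.** *System (1) has a solution.*

**Assumption 2.** *The set $\Omega$ is bounded.*

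**Assumption 3.** *The Jacobian is symmetric, and $\|J(x)\|\le M$ on an open convex set $V\supseteq\Omega$.*

**Assumption 4.** *$\|F(a)-F(b)\|\ge m\|a-b\|$ for all $a,b\in V$.*

**Remark 2.** Assumption 4 implies the condition $\|J(x)p\|\ge m\|p\|$ imposed in [5]. The converse holds for $V=\mathbb R^n$ [8, Lemma 2.1], but not on every convex set, as the gradient of $e^{x_1}\cos x_2$ on the strip $|x_1|<1$ shows. Our system (4) satisfies the stronger condition.

In this section, $0<m\le M$, and we divide $F$ by $M$, so that $M=1$ and $m=1/\kappa$. Put

$$e_k=F(a_k)-4v_k,\qquad \Psi_k=\phi(a_k)-\phi(x_k)-2\|v_k\|^2+\tfrac12\|e_k\|^2.$$

In particular, $\Psi_0=\frac12\|F_0\|^2$.

**Lemma 1.** *Suppose that Assumption 3 holds. Then all the points $x_k,a_k$ of Algorithm 1 lie in $\Omega$, and*

$$\tfrac12\|v_k\|^2+\tfrac14\|e_k\|^2\le\Psi_k\le3\|v_k\|^2+\|e_k\|^2, \tag{8}$$

$$\max\{\|F(x_k)\|^2,\|F(a_k)\|^2\}\le54\,\Psi_k, \tag{9}$$

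$$\Psi_{k+1}\le\Psi_k-\tfrac1{10}\|g_k\|^2-\tfrac14\|e_k\|^2. \tag{10}$$

**Proof.** Assume inductively that $x_k,a_k\in\Omega$ and $\Psi_k\le\Psi_0$. Since $V$ is convex, $\phi(a_k)-\phi(x_k)$ differs from $\langle F(a_k),v_k\rangle=\langle e_k,v_k\rangle+4\|v_k\|^2$ by at most $\frac12\|v_k\|^2$. Young's inequality gives (8). Both residual norms in (9) are at most $5\|v_k\|+\|e_k\|$, so (9) follows from (8) and the Cauchy–Schwarz inequality.

The increments are $\Delta x=-g_k/5$, $\Delta v=e_k/4$ and $\Delta a=\Delta x+\Delta v$. By (8), $\|g_k\|\le\|v_k\|\le\|F_0\|$ and $\|e_k\|\le\sqrt2\|F_0\|$. Hence $\Delta x$ and $\Delta a$ have length at most $0.6\|F_0\|$. By (9), both steps start at a residual of at most $5.2\|F_0\|$. While a step remains in $\Omega\subseteq V$, the residual along it is therefore at most $5.8\|F_0\|$. By continuity, neither step leaves $\Omega$.

Finally, $e_{k+1}=F(a_{k+1})-F(a_k)$, so $\|e_{k+1}\|\le\|\Delta a\|$. Taylor's inequality at $a_k$ and $x_k$ yields

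$$\Psi_{k+1}-\Psi_k\le\langle g_k,\Delta x\rangle+\langle e_k,\Delta v\rangle+\|\Delta a\|^2+\tfrac12\|\Delta x\|^2-2\|\Delta v\|^2-\tfrac12\|e_k\|^2.$$

Using $\|\Delta a\|^2\le2\|\Delta x\|^2+2\|\Delta v\|^2$, we obtain (10), which completes the induction. □

**Theorem 1.** *Suppose that Assumption 3 holds. Then Algorithm 1 stops at an index $k\le\lceil30\kappa^2\ln(27/\varepsilon^2)\rceil$, using two evaluations per iteration. In particular, it is certifying. If Assumption 4 also holds, it stops at Step 1.*

**Proof.** If iteration $k$ is completed, then $\|g_k\|\ge\|v_k\|/\kappa$. Thus (8) and (10) give $\Psi_{k+1}\le(1-1/(30\kappa^2))\Psi_k$. By (9), $\|F(x_k)\|^2\le27e^{-k/(30\kappa^2)}\|F_0\|^2$, which proves the bound. Under Assumption 4, the set $\Omega$ contains no certificate. □

The order in Theorem 1 is that of [8]. We include the theorem because the certifying and level-set forms are the ones to be compared with our lower bounds.

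## 4. Lower Bounds

### 4.1. Systems of fixed dimension

In this subsection, $C$ denotes constants that depend only on $d$.

**Lemma 2.** *For every choice of $c_1,\dots,c_T$, the map (4) is smooth and injective on $\mathbb R^n$, and its Jacobian is symmetric and nonsingular everywhere. Moreover, $\|F_0\|=1$, Assumptions 1 and 2 hold, and $\Omega\subset V$.*

**Proof.** The relations (3) can be solved in succession:

$$t=L(G_1+1),\qquad z=G_3+\chi(G_2)c(t),\qquad h(s)=G_2-16\bigl(1-\chi(\|z-c(t)\|)\bigr). \tag{11}$$

Hence $G$ has a smooth left inverse, so $G$ is injective and $DG$ is nonsingular. It follows that $F$ is injective and that

$$J=\begin{pmatrix}\nabla_u^2\langle y,G\rangle&DG^T\\ DG&0\end{pmatrix} \tag{12}$$

is nonsingular. We have $G(0)=(-1,0,0)$, and $F$ vanishes at $u=(L,0,c_T)$, $y=0$.

Let $\|F(u,y)\|\le6$. Then $\chi(G_2)=1$, so $\|z-c(t)\|=\|G_3\|\le6$. This gives $G_2=h(s)$, and thus $|s|\le6$. Near such a point, $G=(t/L-1,\ s,\ z-c(t))$, so

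$$DG^Ty=\bigl(y_1/L-\langle c'(t),y_3\rangle,\ y_2,\ y_3\bigr).$$

Therefore $|y_2|\le6$ and $\|y_3\|\le6$, and $t,z,y_1$ are bounded. □

**Lemma 3.** *On the set (5), $\|J\|\le CR$ and $\|x-\tilde x\|\le CRL^2\|F(x)-F(\tilde x)\|$.*

**Proof.** We have $\|c\|\le CR$, $\|c'\|\le C$ and $\|c''\|\le C$. For $|s|<7$, the first two derivatives of $G_2$ are thus bounded by $C$, and those of $G_3$ by $CR$. Since $G_1$ is affine and $y_2,y_3$ are bounded on $V$,

$$\|DG\|\le CR,\qquad \|\nabla_u^2\langle y,G\rangle\|\le CR\quad\text{on }V. \tag{13}$$

With (12), this proves the first claim.

Let $x=(u,y)$ and $\tilde x=(\tilde u,\tilde y)$ lie in $V$, and put $\Delta=\|F(x)-F(\tilde x)\|$. Since $R\le L$ and $h(s)=s$ on $V$, the three formulas (11) give in turn

$$|t-\tilde t|\le L\Delta,\qquad\|z-\tilde z\|\le CL\Delta,\qquad|s-\tilde s|\le CL\Delta.$$

These estimates also hold with $\|G(u)-G(\tilde u)\|$ in place of $\Delta$, so $\|DG(u)^{-1}\|\le CL$. Next,

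$$DG(u)^T(y-\tilde y)=\bigl(DG(u)^Ty-DG(\tilde u)^T\tilde y\bigr)-\bigl(DG(u)-DG(\tilde u)\bigr)^T\tilde y.$$

By (13), the right-hand side has norm at most $\Delta+CR\|u-\tilde u\|\le CRL\Delta$. Hence $\|y-\tilde y\|\le CRL^2\Delta$. □

We can now state the first lower bound.

**Theorem 2.** *For each even $n\ge6$ there is $\gamma_n>0$ with the following property. Let $M\ge m>0$, and let $Q$ be an integer with*

$$1\le Q\le\gamma_n\,\kappa^{1/2-2/n}.$$

*Then there are an open convex set $V\subset\mathbb R^n$ and a random smooth map $F$, with $x_0=0$, such that:*

*(i) every realization satisfies Assumptions 1–4 with $V,m,M$, is injective on $\mathbb R^n$, and has a nonsingular Jacobian everywhere;*

*(ii) for every method, with probability at least $1/2$, the first $Q$ evaluated points all satisfy $\|F(x^i)\|>\frac12\|F_0\|$.*

*The method may be randomized, may know $V$, and may receive the potential and all its derivatives at each evaluated point.*

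**Proof.** Take (4) and (5). The product of the two constants in Lemma 3 is at most

$$CR^2L^2=CR^4T^2\le CQ^{2+4/d}=CQ^{2n/(n-4)}.$$

This is at most $\kappa$ when $\gamma_n$ is small. After multiplying $F$ by a nonrandom constant, Lemmas 2 and 3 give (i). The multiplication does not affect (ii), so we ignore it.

Fix the random seed of the method. We use two observations. If $t\le iR$, then the potential near $x$ depends only on $c_1,\dots,c_i$. If $\|z-c(t)\|>8$, then near $u$ the map $G$ coincides with

$$G^0(u)=(t/L-1,\ h(s)+16,\ z),$$

which is nonrandom and has second component larger than $8$.

Consider a simulated run in which the $i$-th point, with coordinates $t^i$ and $z^i$, is answered truthfully if $t^i\le iR$, and is answered from $\langle y,G^0(u)\rangle$ otherwise. By induction, the $i$-th point of this run is a function of $c_1,\dots,c_{i-1}$. Call step $i\le Q$ *bad* if $t^i>iR$ and $\|z^i-c(t^i)\|\le8$.

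Condition on $c_1,\dots,c_{i-1}$. If $t^i>iR$, then $c(t^i)$ is a convex combination of at most two points $c_k$ with $k\ge i$. One of them has weight at least $1/2$. Given the other, a bad step confines it to a ball of radius $16$. Hence

$$\Pr(\text{step }i\text{ is bad})\le\Bigl(\frac{32}{2R}\Bigr)^d=\frac1{2Q}.$$

With probability at least $1/2$, no step is bad. All simulated answers are then truthful, so the real run equals the simulated one. Each evaluated point then has either $t^i\le QR<L/2$, in which case $|G_1|>1/2$, or $G_2>8$. Averaging over the seed proves (ii). □

**Remark 3.** Theorem 2 applies in particular to the BFGS algorithms of [1,2,5] and to Newton's method with any globalization. Already for $n=6$ it excludes every bound polynomial in $\log\kappa$.

### 4.2. Systems of high dimension

In this subsection, $C$ denotes absolute constants. For $r>0$, write $\Theta=E/r$ and $p=\partial E/\partial r$. For two arguments $(z,r)$ and $(z',r')$, primes denote values at the second one, and

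$$S=r^2+r'^2,\qquad D=\|z-z'\|^2,\qquad K=\frac{2rr'}{S+D}.$$

**Lemma 4.** *The map (6) is smooth for $r>0$, and its first and second derivatives are bounded by $C$ and $C/r$, respectively. For $r,r'>0$,*

$$\|\Theta\|=1,\qquad\|p\|=\sqrt2,\qquad\langle p,\Theta\rangle=1,\qquad\|\partial_zE\|=1, \tag{14}$$

$$\langle\Theta,\Theta'\rangle=K,\qquad\langle p,\Theta'\rangle\le2K. \tag{15}$$

*For $r,r'\ge0$,*

$$\|E-E'\|^2\ge\tfrac12\min\{S,D\}. \tag{16}$$

**Proof.** The $k$-th derivative of (6) in a unit direction $(q,\theta)$ equals $r^{-k}E$ times a polynomial in $\tau r^2$ and $\sqrt\tau\,r\,\xi(q)$, with coefficients bounded in terms of $k$. Changing the variable to $\tau r^2$ shows that its norm is at most $C_kr^{1-k}$. Taylor's formula then gives smoothness and the derivative bounds.

The Gaussian characteristic function gives

$$\langle E,E'\rangle=2r^2r'^2\int_0^\infty e^{-\tau(S+D)}\,d\tau=\frac{2r^2r'^2}{S+D}.$$

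Thus $\langle\Theta,\Theta'\rangle=K$ and $\|E\|=r$, and the latter implies $\langle p,\Theta\rangle=1$. Differentiating once in each argument and then setting the arguments equal gives $\|p\|^2=2$ and $\|\partial_zE\,q\|^2=\|q\|^2$. Differentiating in $r$ alone gives

$$\langle p,\Theta'\rangle=\frac{4rr'(r'^2+D)}{(S+D)^2}\le2K.$$

Finally, (16) is trivial for $S=0$. For $S>0$, the inequality $4r^2r'^2\le S^2$ gives $\|E-E'\|^2\ge SD/(S+D)$, and (16) follows. □

Let $E_j,\Theta_j,p_j$ denote the values at $(\delta w_{<j},r_j)$. Define $A(w)\in\mathcal H$ by

$$A_j=E_j+\frac{\langle p_j,w_j\rangle}{r_j}\,w_j, \tag{17}$$

with $A_j=0$ when $r_j=0$. We use $\|w_j\|\le r_j$ throughout.

**Lemma 5.** *The function $\Phi$ is continuously differentiable, and there is an absolute constant $\Lambda$ such that both functions $\frac\Lambda2\|w\|^2\pm\Phi(w)$ are convex. Moreover, $\nabla\Phi=A+P$, where*

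$$\|P(w)_{\ge k}\|\le0.07\,\|w_{\ge k}\|,\qquad k=1,\dots,N. \tag{18}$$

*If $w$ is supported in the first $k\ge1$ blocks, then $\nabla\Phi(w)$ is supported in the first $k+1$ blocks.*

**Proof.** Let $\Phi_j$ be the $j$-th term of (7). It is smooth where $r_j>0$, and there $|\Phi_j|\le r_j^2$ and $\|\nabla\Phi_j\|\le Cr_j$. Hence it is continuously differentiable everywhere, with zero gradient where $r_j=0$.

Consider a line with direction $q$, and let dots denote derivatives along it. Put $\eta_j^2=\|q_{j-1}\|^2+\|q_j\|^2$, with $q_0=0$. Where $r_j>0$, we have $|\dot r_j|\le\eta_j$ and $|\ddot r_j|\le\eta_j^2/r_j$. Lemma 4 then gives

$$\|\dot E_j\|\le C(\delta\|q\|+\eta_j),\qquad\|\ddot E_j\|\le C(\delta^2\|q\|^2+\eta_j^2)/r_j.$$

Consequently,

$$|\ddot\Phi_j|=|\langle\ddot E_j,w_j\rangle+2\langle\dot E_j,q_j\rangle|\le C(\delta^2\|q\|^2+\eta_j^2).$$

On the line, $r_j$ vanishes either identically or at no more than one point. Thus $\dot\Phi_j$ is Lipschitz with this constant. Summing over $j$ gives $C(N\delta^2+2)\|q\|^2$. Since $N\delta^2\le1$, the convexity statement follows.

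The gradient of $\Phi_j$ with respect to $w_j$ is $A_j$. The remaining contributions are of two kinds. Through $r_{j+1}$, the term $\Phi_{j+1}$ contributes $\langle p_{j+1},w_{j+1}\rangle w_j/(25r_{j+1})$ to block $j$, which has norm at most $\sqrt2\|w_j\|/25$. Through the first argument of $E$, each $\Phi_i$ contributes a vector of norm at most $\delta\|w_i\|$, supported in the blocks before $i$. Therefore

$$\|P_{\ge k}\|\le\frac{\sqrt2}{25}\|w_{\ge k}\|+\delta\sum_{i>k}\|w_i\|\le\Bigl(\frac{\sqrt2}{25}+\delta\sqrt N\Bigr)\|w_{\ge k}\|,$$

which gives (18). The last statement follows from (18), because $r_j=0$ for $j\ge k+2$. □

**Lemma 6.** *We have $\|A_j(w)\|\ge0.79\,r_j$ for all $w$ and $j$. In addition, $\|\nabla\Phi(0)\|=1$ and $\|\nabla\Phi(w)\|\ge0.7$ for all $w$.*

**Proof.** Computing the least eigenvalue of a symmetric operator of rank two shows that, for any vectors $p,q,\omega$,

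$$\langle p,\omega\rangle\langle q,\omega\rangle\ge-\tfrac12\bigl(\|p\|\|q\|-\langle p,q\rangle\bigr)\|\omega\|^2. \tag{19}$$

For $r_j>0$, take $q=\Theta_j$. Then (14) and (17) give

$$\langle A_j,\Theta_j\rangle\ge\Bigl(1-\frac{\sqrt2-1}2\Bigr)r_j\ge0.79\,r_j.$$

By (18), $\|\nabla\Phi(w)\|\ge0.72\,(\sum_jr_j^2)^{1/2}$, and $r_1\ge1$. At $w=0$, the only nonzero block of the gradient is the unit vector $E(0,1)$. □

The next lemma is the main step. It holds for all pairs of points in a subspace, at every distance.

**Lemma 7.** *If $a,b\in\mathcal H$ and $a_N=b_N=0$, then*

$$\|\nabla\Phi(a)-\nabla\Phi(b)\|\ge\frac\delta{2000}\|a-b\|.$$

**Proof.** Let $S_j,D_j,K_j$ be the quantities $S,D,K$ for the arguments of $E_j(a)$ and $E_j(b)$, with $K_j=0$ if $S_j=0$. Thus

$$S_j=r_j(a)^2+r_j(b)^2,\qquad D_j=\delta^2\|a_{<j}-b_{<j}\|^2.$$

We first show that

$$K_j\le0.01\quad\Longrightarrow\quad\|A_j(a)-A_j(b)\|\ge0.33\sqrt{S_j}. \tag{20}$$

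If one of the two radii is zero, this follows from Lemma 6. Otherwise put $q=\Theta_j(a)-\Theta_j(b)$. By (14) and (15), $\|q\|\le\sqrt2$ and $\langle p_j(a),q\rangle\ge1-2K_j$. Hence (19) gives

$$\langle A_j(a),q\rangle\ge r_j(a)\Bigl(1-K_j-\tfrac12(1+2K_j)\Bigr)\ge0.48\,r_j(a).$$

In the same way, $\langle A_j(b),-q\rangle\ge0.48\,r_j(b)$. Adding the two inequalities and using $\|q\|\le\sqrt2$ proves (20).

Now put $Y=\|a-b\|$ and $\Delta=\|\nabla\Phi(a)-\nabla\Phi(b)\|$, and suppose for contradiction that

$$\Delta<\delta Y/2000. \tag{21}$$

Let $\rho_k=(\sum_{j\ge k}S_j)^{1/2}$, with $\rho_{N+1}=0$. For $k<N$, the definition of the radii gives $\|a_{\ge k}\|^2+\|b_{\ge k}\|^2\le26\rho_{k+1}^2$. Together with $a_N=b_N=0$, this yields

$$\|a_{\ge k}\|+\|b_{\ge k}\|\le8\rho_{k+1},\qquad k=1,\dots,N. \tag{22}$$

We prove by downward induction that $\rho_k\le5\Delta$ for $k=N+1,\dots,2$. Let $2\le k\le N$ and assume $\rho_{k+1}\le5\Delta$. By (21) and (22), $\|a_{<k}-b_{<k}\|\ge Y-40\Delta\ge Y/2$. Therefore

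$$D_j\ge\delta^2Y^2/4>10^6\Delta^2\qquad\text{for all }j\ge k. \tag{23}$$

By (17) and (18), block $k$ of $\nabla\Phi(w)$ differs from $E_k(w)$ by at most $1.5\|w_{\ge k}\|$. Using (22),

$$\|E_k(a)-E_k(b)\|\le\Delta+12\rho_{k+1}\le61\Delta.$$

Now (16) gives $\min\{S_k,D_k\}\le7442\Delta^2$, and (23) forces $S_k\le7442\Delta^2$. For $j>k$, the induction hypothesis gives $S_j\le25\Delta^2$. Hence $K_j\le S_j/D_j\le0.01$ for every $j\ge k$.

We may thus apply (20) in all these blocks. With (18), this gives

$$\Delta\ge0.33\rho_k-0.07\bigl(\|a_{\ge k}\|+\|b_{\ge k}\|\bigr)\ge(0.33-0.07\sqrt2)\rho_k\ge\rho_k/5,$$

which completes the induction.

Finally, (22) with $k=1$ gives $Y\le\|a\|+\|b\|\le8\rho_2\le40\Delta$. This contradicts (21). □

We can now state the second lower bound.

**Theorem 3.** *There is an absolute constant $\gamma>0$ with the following property. Let $M\ge m>0$, let $Q$ be an integer with $1\le Q\le\gamma\kappa^2$, and let $n\ge2Q$. For every deterministic method started at $x_0=0$, even one that also receives values of the potential, there is a smooth $F:\mathbb R^n\to\mathbb R^n$ with symmetric Jacobian and $\|J\|\le M$ on $\mathbb R^n$ such that, for all $i,j\le Q$,*

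$$\|F(x^i)\|\ge0.7\,\|F_0\|>0,\qquad\|F(x^i)-F(x^j)\|\ge m\|x^i-x^j\|.$$

**Proof.** Take $N=Q+1$ and $\mu=M/(2\Lambda)$. Following the resisting oracle technique [9,17], we construct a linear isometry $U:\mathbb R^n\to\mathcal H$ while the method runs. Before evaluation $i$, the map $U$ is defined on a subspace $W$ of dimension at most $2(i-1)$, and $U(W)$ is supported in the first $i$ blocks.

If $x^i\notin W$, send its normalized component orthogonal to $W$ to a unit vector in the first block orthogonal to $U(W)$, and enlarge $W$. Such a vector exists because the block is infinite-dimensional. By Lemma 5, $g=\nabla\Phi(Ux^i)$ is supported in the first $i+1$ blocks. If $g\notin U(W)$, send a unit vector orthogonal to $W$ to the normalized component of $g$ orthogonal to $U(W)$, and enlarge $W$ again. This is possible because $n\ge2Q$. Answer with the residual $\mu U^{-1}g$ and the value $\mu\Phi(Ux^i)$.

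After $Q$ evaluations, extend $U$ isometrically to $\mathbb R^n$ and put $\tilde\phi=\mu\,\Phi\circ U$. All the answers are values and gradients of $\tilde\phi$, and

$$U\nabla\tilde\phi(x^i)=\mu\nabla\Phi(Ux^i).$$

The last block of each $Ux^i$ is zero. Lemma 6 therefore gives the first asserted inequality for $\nabla\tilde\phi$. Lemma 7 gives the second with the constant

$$\frac{\mu\delta}{2000}=\frac M{4\cdot10^5\,\Lambda\sqrt{Q+1}},$$

which is at least $m$ if $\gamma=\frac12(4\cdot10^5\Lambda)^{-2}$.

It remains to make the function smooth without changing the answers. Convolve $\tilde\phi$ with a smooth probability density supported in a ball of radius $\nu$. By Lemma 5, the result $\phi_\nu$ has Hessian norm at most $M/2$. For the distinct points among the $x^i$, fix smooth functions $\zeta_i$ with disjoint compact supports and with $\zeta_i=1$ near $x^i$. Let $\ell_i$ be the affine function with the same value and gradient as $\tilde\phi-\phi_\nu$ at $x^i$, and put

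$$\phi=\phi_\nu+\sum_i\zeta_i\ell_i.$$

The coefficients of each $\ell_i$ tend to zero with $\nu$, so $\|\nabla^2\phi\|\le M$ for small $\nu$. Since $\phi$ reproduces all the answers, the method evaluates the same points on $F=\nabla\phi$. □

Theorems 1 and 3 together determine the cost of the task in Definition 1.

**Corollary 1.** *For each fixed $\varepsilon\in(0,0.7)$, the least worst-case number of evaluations of a deterministic certifying method, with the worst case taken over all dimensions, is $\Theta(\kappa^2)$. Algorithm 1 attains this order.*

## 5. Conclusions and Future Research

We proved two lower bounds for nonlinear systems of symmetric equations. For small systems under level-set assumptions, storing a matrix or even knowing the Jacobian cannot remove a polynomial dependence on the condition number, already in dimension six. For large systems, deterministic certifying methods cost $\Theta(\kappa^2)$ evaluations, so the $O(\kappa)$ cost of the affine case does not carry over to them.

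Several questions are not settled here. In a fixed even dimension $n\ge6$, we have only placed the exponent between $1/2-2/n$ and $2$. The set $V$ in Theorem 2 is a proper subset of $\mathbb R^n$, and we do not know whether a polynomial lower bound holds in fixed dimension when (2) holds everywhere. It would also be useful to extend Theorem 3 to randomized methods and to determine its dependence on the tolerance.
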